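# Lazy Improvement in Finite Sequential Games with Chance Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Roux and Pauly showed that in a finite sequential game with $l$ leaves, acyclic preferences and no chance moves, lazy improvement reaches a Nash equilibrium within $(l-1)^2$ steps, and that stabilization holds player by player. We extend their theorem to finite perfect-information games with chance moves. A player is guaranteed to stabilize in all such games if and only if her preference over lotteries is *additively acyclic*, as it is when she maximizes an expected payoff.

With chance moves, every semi-potential can need exponentially many steps. For players who maximize expected payoffs we nevertheless recover the bound $(l-1)^2$ for *prudent* lazy improvements, a restriction that is void in games without chance. For lazy best responses that keep the current choice in case of a tie, the bound drops to $2l^{1.772}$. Neither bound depends on the probabilities, the payoffs or the number of players.

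## 1 Introduction

Letting dissatisfied players improve their strategies one after another is the simplest way to look for a Nash equilibrium. It always succeeds in finite potential games [10], but it may cycle even on a very small game tree.

Kukushkin [6] showed that finite sequential games have a *semi-potential*: the cycles disappear if a player may change only choices that matter after her change, and this costs her no outcome. Le Roux and Pauly [7, 8] named these dynamics *lazy improvement* and bounded their length. A player whose preference is acyclic of height $h$ makes at most $(h-1)\Delta$ steps, whatever the others prefer, where $\Delta$ is the number of edges she leaves unchosen. If all preferences are acyclic, a tree with $l$ leaves thus allows at most $(l-1)^2$ steps, and quadratically many can occur.

These results concern trees without chance moves. In [7, 8] Nature can appear as an erratic player, but then each profile still induces a single play, and the dynamics as a whole need not stop. With chance moves, a profile induces a lottery. Even a very simple tree can produce exponentially many lotteries, so an argument that counts preference levels no longer gives a polynomial bound.

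We prove the following for finite trees with chance moves and pure strategies.

- A player stabilizes under lazy improvement in every game, whatever the others prefer, if and only if her preference is additively acyclic (Theorem 14).
- The total gain of a player who maximizes an expected payoff is at most her payoff range times a chance-weighted version of $\Delta$ (Theorem 16). The bound $(h-1)\Delta$ is a special case.
- If all players maximize expected payoffs, *prudent* lazy improvement reaches a Nash equilibrium within $(l-1)^2$ steps (Theorem 19). Without chance moves every lazy improvement is prudent. With them, some restriction is unavoidable (Example 23).
- For such players, lazy best responses that keep tied choices need at most $2l^{\log_2(2+\sqrt2)}$ steps, and at most $2(l-1)$ if there are two players (Theorem 20). With many players they can need $\Omega(l^{\log_3 4})$ steps (Proposition 21).

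The closest earlier work is [7, 8], and our Lemma 11 is a chance-weighted form of their conservation law for avoided outcomes. The bounds in the last two items need different arguments. Improvement cycles in positional games on directed graphs are studied in [1] and, allowing random positions, in [3]. Variants of lazy improvement, including coalitional ones, are studied in [4]. Milchtaich [9] recently proved that *parsimonious* improvements, a subclass of the lazy ones, are acyclic, without bounding their number. His argument adapts to expected payoffs, so we do not count the mere reachability of an equilibrium as new. We show that with chance moves, parsimonious sequences can be superpolynomially long (Proposition 26). We know of no earlier polynomial bound for lazy dynamics with chance moves.

Section 2 fixes the notation and Section 3 defines the dynamics. Section 4 treats termination, Section 5 the quadratic bound, and Section 6 best responses. Section 7 collects examples that explain our hypotheses.

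## 2 Background and Notation

A *lottery* over a set $O$ is a finitely supported probability distribution on $O$. We regard lotteries as vectors in $\mathbb R^O$.

**Definition 1 (Sequential games with chance moves).** A *game* consists of a finite set of players, a set $O$ of outcomes, and a finite tree with root $r$, together with the following data.

- Each leaf carries an outcome.
- Each internal vertex is either a *decision vertex*, owned by a player, or a *chance vertex*, carrying a distribution that gives each child positive probability.
- Each player $a$ has a *preference* $\prec_a$, which is a binary relation on lotteries over $O$.

Vertices with a single child are always contracted, so internal vertices have at least two children.

We write $T_x$ for the subtree rooted at $x$, $l(x)$ for its number of leaves, and $l:=l(r)$. The set of children of $x$ is $\mathrm{ch}(x)$. The product of the chance probabilities on the path from $r$ to $x$ is $\pi(x)$.

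A *profile* $s$ chooses a child $s(x)$ of each decision vertex $x$. It *reaches* $z\in T_x$ *from* $x$ if the path from $x$ to $z$ follows $s$ whenever it leaves a decision vertex. We omit "from $r$". Following $s$ and the chance distributions from $x$ produces a lottery $v(s,x)$, which depends only on the choices inside $T_x$. Put $v(s):=v(s,r)$.

**Definition 2 (Improvement and semi-potential).** Player $a$ can *convert* $s$ into $s'$ if they differ only at vertices that she owns. The conversion is an *improvement* if $v(s)\prec_a v(s')$. A *Nash equilibrium* is a profile that admits no improvement. A *semi-potential* is an acyclic set of improvements which, for every improvement from $s$ to $s'$, contains one from $s$ to some $s''$ with $v(s'')=v(s')$.

Player $a$ *has payoffs* if there is a function $u_a:O\to\mathbb R$, extended linearly, such that $p\prec_a q$ iff $u_a(p)<u_a(q)$. We then abbreviate $u_a(v(s,x))$ to $u_a(s,x)$, and $u_a(s,r)$ to $u_a(s)$.

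## 3 Defining lazy and prudent improvement

The next definition agrees with that of [7] when there are no chance vertices.

**Definition 3 (Lazy conversion and improvement).** We write $s\stackrel{c}{\rightharpoonup}_a s'$, a *lazy conversion*, if every vertex at which $s$ and $s'$ differ is owned by $a$ and reached by $s'$. If moreover $v(s)\prec_a v(s')$, we write $s\rightharpoonup_a s'$, a *lazy improvement*.

**Observation 4.**

1. If $a$ can convert $s$ into $s'$, then $s\stackrel{c}{\rightharpoonup}_a s''$ for some $s''$ with $v(s'')=v(s')$.
2. If $s\stackrel{c}{\rightharpoonup}_a s'$ and $s'$ does not reach $y$, then $s$ and $s'$ agree on $T_y$.

*Proof.* For 1, let $s''$ follow $s'$ at the vertices reached by $s'$, and $s$ elsewhere. By induction on depth, $s'$ and $s''$ reach the same vertices. For 2, note that $s'$ reaches no vertex of $T_y$. ∎

For the rest of this section all players have payoffs.

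**Definition 5 (Prospect).** The *prospect* $P_a(s,x)$ is the maximum of $u_a(s',x)$ over all profiles $s'$ into which $a$ can convert $s$.

The prospect depends only on the choices of the *other* players inside $T_x$. At a leaf it is the payoff. At a chance vertex it is the weighted average of the children's prospects, at a vertex of $a$ it is their maximum, and at any other decision vertex it is the prospect of the chosen child.

**Observation 6.** We have $u_a(s,x)\le P_a(s,x)$, with equality iff $s$ chooses a child of maximal prospect at every vertex of $a$ that it reaches from $x$.

*Proof.* The inequality is immediate, and the case of equality follows by induction on $T_x$. At a chance vertex, equality holds iff it holds at all children, because the probabilities are positive. At a decision vertex, it holds iff it holds at the chosen child and, when $a$ is the owner, that child has maximal prospect. ∎

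Call $x$ *risky* if $T_x$ contains a chance vertex. An *endgame* is a subtree $T_y$ that is maximal among those without chance vertices. It may be a single leaf. Every vertex either is risky or lies in exactly one endgame.

**Definition 7 (Prudent improvement and lazy best response).** A lazy improvement $s\rightharpoonup_a s'$ is *prudent* if

- **(P1)** $P_a(s,s(x))<P_a(s,s'(x))$ at every risky vertex $x$ with $s(x)\ne s'(x)$, and
- **(P2)** $u_a(s,y)<u_a(s',y)$ for every endgame $T_y$ on which $s$ and $s'$ differ.

A lazy improvement $s\rightharpoonup_a s'$ is a *lazy best response* if $u_a(s')=P_a(s,r)$ and the inequality in (P1) holds at every vertex $x$ with $s(x)\neq s'(x)$.

So above a chance vertex, a prudent player abandons a branch only for one in which she could do strictly better. She also does not pay for a loss in one endgame with a gain in another. She need not optimize anywhere, and she needs to know only the tree, the current profile and her own payoffs. Without chance vertices the whole tree is one endgame, and every lazy improvement is prudent.

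**Lemma 8.**

1. A player who has an improvement at $s$ has a lazy best response at $s$.
2. If a lazy best response $s\rightharpoonup_a s'$ changes a choice in a subtree $T_y$, then $u_a(s,y)<P_a(s,y)=u_a(s',y)$. In particular, lazy best responses are prudent.

*Proof.* 1. Build $s'$ from the root downwards. At each reached vertex of the player $a$, keep the old choice if its prospect is maximal, and otherwise choose a child of maximal prospect. Change nothing else. By Observation 6, $u_a(s')=P_a(s,r)$, and this exceeds $u_a(s)$ by assumption.

2. The profile $s'$ reaches $y$. Observation 6, applied at $r$ and then at $y$, gives $u_a(s',y)=P_a(s,y)$. A changed vertex of least depth in $T_y$ is reached from $y$ by $s'$, and hence by $s$. There $s$ chooses a child of non-maximal prospect, so $u_a(s,y)<P_a(s,y)$. ∎

**Corollary 9.** The profiles admitting no prudent improvement are exactly the Nash equilibria. So are the profiles admitting no lazy best response.

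## 4 Termination, player by player

In this section preferences are arbitrary unless stated otherwise. Le Roux and Pauly record the multiset of outcomes that a player avoids. We record the lotteries that she avoids, weighted by chance.

**Definition 10 (Avoided lotteries).** For a profile $s$ of a game $g$ and a player $a$, let

$$\delta(s,a):=\sum_{x\text{ owned by }a}\pi(x)\sum_{y\in\mathrm{ch}(x)\setminus\{s(x)\}}v(s,y),\qquad \Delta(g,a):=\sum_{x\text{ owned by }a}\pi(x)\,(|\mathrm{ch}(x)|-1).$$

Thus $\delta(s,a)$ is a non-negative vector whose entries sum to $\Delta(g,a)$.

**Lemma 11.** Let $s\stackrel{c}{\rightharpoonup}_a s'$. Then $\delta(s,b)=\delta(s',b)$ for all $b\ne a$, and

$$v(s')-v(s)=\delta(s,a)-\delta(s',a).$$

*Proof.* At a vertex of $b\neq a$ the two profiles choose the same child. The other children are not reached by $s'$, so their subtrees are unchanged by Observation 4. This proves the first claim.

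For the second, put $e(x):=\pi(x)(v(s',x)-v(s,x))$. Since $e$ vanishes at the leaves,

$$v(s')-v(s)=e(r)=\sum_{x\text{ internal}}\Big(e(x)-\sum_{y\in\mathrm{ch}(x)}e(y)\Big).$$

The summand vanishes at a chance vertex, by the definitions of $v$ and $\pi$. It vanishes at a vertex of $b\ne a$, where $e(x)=e(s(x))$ and $e$ is zero at the other children. At a vertex $x$ of $a$, the contribution of $x$ to $\delta(s,a)$ is $\pi(x)\big(\sum_{y\in\mathrm{ch}(x)} v(s,y)-v(s,x)\big)$. So the summand is the contribution of $x$ to $\delta(s,a)-\delta(s',a)$. ∎

Acyclicity of the preferences no longer ensures termination (Example 22). Lemma 11 points to the condition that replaces it.

**Definition 12.** A preference $\prec$ is *additively acyclic* if there are no $m\geq1$ and lotteries $p_1\prec q_1,\dots,p_m\prec q_m$, with repetitions allowed, such that $\sum_i p_i=\sum_i q_i$.

This is a cancellation condition of the kind familiar from utility theory [5, 11]. Preferences given by payoffs satisfy it. For a relation that compares only sure outcomes it is ordinary acyclicity, because a finite directed multigraph with at least one edge and with in-degree equal to out-degree at every vertex contains a cycle.

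To show that the condition is necessary we need a coupling.

**Lemma 13.** Let $p_1,\dots,p_m,q_1,\dots,q_m$ be lotteries with $\sum_i p_i=\sum_i q_i$. On some finite probability space there are random outcomes $X_i$ and $Y_i$, with laws $p_i$ and $q_i$, such that $(Y_1,\dots,Y_m)$ is always a permutation of $(X_1,\dots,X_m)$.

*Proof.* Let $\mu:=\sum_i p_i$, and let $o$ range over its support. The matrix $B_{ij}:=\sum_o p_i(o)q_j(o)/\mu(o)$ is doubly stochastic. By Birkhoff's theorem [2] it is a convex combination of permutation matrices. So there is a random permutation $\sigma$ with $\Pr(\sigma(i)=j)=B_{ij}$.

Given $\sigma$, draw the $X_i$ independently, giving $X_i$ the value $o$ with probability $p_i(o)q_{\sigma(i)}(o)/(\mu(o)B_{i\sigma(i)})$. Put $Y_{\sigma(i)}:=X_i$. Then

$$\Pr(\sigma(i)=j,\ X_i=o)=p_i(o)q_j(o)/\mu(o).$$

Summing over $j$ gives $\Pr(X_i=o)=p_i(o)$, and summing over $i$ gives $\Pr(Y_j=o)=q_j(o)$. ∎

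**Theorem 14.** For a preference $\prec$ on lotteries over $O$, the following are equivalent.

1. The preference $\prec$ is additively acyclic.
2. In every game over $O$ in which $a$ has preference $\prec$, whatever the other preferences, every sequence of lazy improvements contains only finitely many steps by $a$.

*Proof.* Suppose that 2 fails. There are finitely many profiles, so some part of the sequence is a cycle containing a step by $a$. Sum the changes of $\delta(\cdot,a)$ around this cycle. By Lemma 11, the vectors $v(s')-v(s)$ belonging to the steps $s\rightharpoonup_a s'$ add up to zero. So 1 fails.

Conversely, let $p_i\prec q_i$ witness the failure of 1. Take $X_i,Y_i$ as in Lemma 13, on a finite space $\Omega$ whose points have positive probability. We build a game in which chance first draws $\omega\in\Omega$. For each $\omega$, player $a$ then chooses among $m+1$ *boxes*. A box is a vertex of a second player $b$, with one leaf for each outcome in the support of $\sum_i p_i$. It *shows* the outcome that $b$ chooses there. Player $b$ has the full relation as her preference.

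Call a profile *ready* if, for every $\omega$, the unchosen boxes show $Y_1(\omega),\dots,Y_m(\omega)$ in some order. Ready profiles exist. Given one, number the boxes for each $\omega$ so that box $0$ is the chosen one and box $i\geq1$ shows $Y_i(\omega)$. For $i=1,\dots,m$, perform these two steps, each for all $\omega$ at once.

- Player $b$ makes the chosen box $i-1$ show $X_i(\omega)$. The induced lottery becomes $p_i$. This step is omitted if it changes nothing.
- Player $a$ moves to box $i$. The induced lottery becomes $q_i$.

All these steps are lazy improvements. Afterwards the unchosen boxes show $X_1(\omega),\dots,X_m(\omega)$, so the profile is ready again. Repeating the process gives infinitely many steps by $a$. ∎

With Observation 4 we obtain Kukushkin's theorem for games with chance moves.

**Corollary 15.** If all preferences are additively acyclic, lazy improvement is a semi-potential.

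For a player with payoffs, Lemma 11 gives a quantitative statement.

**Theorem 16.** Let $u_a$ take values in $[0,R]$ on the outcomes of a game $g$. Along any finite sequence of lazy conversions, the sum of $u_a(s')-u_a(s)$ over the steps $s\stackrel{c}{\rightharpoonup}_a s'$ made by $a$ is at most $R\,\Delta(g,a)$.

*Proof.* The number $u_a(\delta(s,a))$ lies in $[0,R\,\Delta(g,a)]$. By Lemma 11 it decreases by $u_a(s')-u_a(s)$ at a step of $a$, and other steps leave it unchanged. ∎

**Corollary 17 (Le Roux and Pauly [7, 8]).** Consider a game $g$ without chance vertices. If $\prec_a$ is acyclic on its outcomes and has no chain of more than $h$ of them, then $a$ makes at most $(h-1)\Delta(g,a)$ steps in any sequence of lazy improvements. If all preferences are acyclic, the sequence has at most $(l-1)^2$ steps.

*Proof.* Let $u_a(o)+1$ be the largest number of elements in a chain ending at $o$. Each step of $a$ gains at least $1$, so Theorem 16 with $R=h-1$ gives the first claim. For the second, take $h=l$ and use $\sum_a\Delta(g,a)=l-1$. ∎

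## 5 A quadratic bound with chance moves

Gains can be exponentially small, so Theorem 16 does not bound the number of steps by a polynomial. Instead we compare the number of changes at a vertex with the numbers of changes below its children. The key point is that each pair of children is charged only for the *less* active of the two.

**Lemma 18.** Consider $k$ registers holding real numbers, and a pointer to one of them. They undergo a finite sequence of events of two kinds. An *update* gives the register under the pointer an arbitrary new value. A *jump* moves the pointer to a register with a strictly larger value. If at most $N_i$ updates strictly lower register $i$, then the number of jumps is at most

$$k-1+\sum_{i<j}\big(2\min(N_i,N_j)+1\big).$$

*Proof.* At each moment, order the registers by value, breaking ties by index. For $i\ne j$, let $\chi_{ij}$ be $1$ if $i$ is below $j$ and $0$ otherwise, so that $\chi_{ij}+\chi_{ji}=1$. Let $E_{ij}$ be the sum of the signed changes of $\chi_{ij}$ over all updates of register $i$.

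An update of $i$ can raise $\chi_{ij}$ only by lowering $i$, so $E_{ij}\le N_i$. The net change of $\chi_{ij}$ over the whole sequence is $E_{ij}-E_{ji}$, so $|E_{ij}-E_{ji}|\le1$. Together these give

$$E_{ij}+E_{ji}\le 2\min(N_i,N_j)+1.$$

Now let $\rho\in\{0,\dots,k-1\}$ be the number of registers above the one under the pointer. Each jump lowers $\rho$ by at least $1$. While the pointer is at $i$ we have $\rho=\sum_{j\ne i}\chi_{ij}$, so the updates change $\rho$ by $\sum_{i\ne j}E_{ij}$ in total. Hence there are at most $k-1+\sum_{i<j}(E_{ij}+E_{ji})$ jumps. ∎

**Theorem 19.** Consider a game with $l$ leaves in which all players have payoffs. Every sequence of prudent improvements has at most $(l-1)^2$ steps. If it cannot be extended, it ends at a Nash equilibrium.

*Proof.* The last claim is Corollary 9. Fix a finite sequence of prudent improvements, and split each step $s\rightharpoonup_a s'$ into *events*. There is one event for each changed risky vertex, and one for each changed endgame, comprising all the changes in it. The *site* of an event is that vertex, or the root of that endgame.

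Execute the events of a step in order of increasing depth of their sites. Each site is reached by $s'$, and all changes above it have already been made, so it is reached when its event occurs. Moreover, the intermediate profiles differ from $s$ only at vertices of $a$, so they give $a$ the same prospects as $s$. We therefore have the following.

- **(E1)** If $y$ is a child of a risky decision vertex $x$, events in $T_y$ occur only while $y$ is chosen at $x$.
- **(E2)** An event at a risky vertex moves its choice to a child whose current prospect for the owner is strictly larger.
- **(E3)** An event in an endgame is a lazy improvement of that endgame, viewed as a game of its own.

Let $x$ be risky or the root of an endgame, and let $N(x)$ count the events in $T_x$. We show by induction that $N(x)\le(l(x)-1)^2$. This suffices, since every step contains an event.

For the root of an endgame, use (E3) and Corollary 17. Otherwise let $y_1,\dots,y_k$ be the children of $x$. Put $d_i:=l(y_i)-1$ and $d:=\sum_i d_i$, so that $l(x)-1=d+k-1$. By induction $N(y_i)\le d_i^2$. If $x$ is a chance vertex, then $N(x)\le\sum_i d_i^2\le d^2$, and we are done.

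Suppose that $x$ is owned by $a$. Let register $i$ hold the current value of $P_a(\cdot,y_i)$, and let the pointer follow the choice at $x$. Only events in $T_{y_i}$ affect register $i$, and by (E1) they are updates. By (E2) the events at $x$ are jumps. Lemma 18 and the inequality $\min(d_i^2,d_j^2)\le d_id_j$ give

$$N(x)\le\sum_i d_i^2+(k-1)+\sum_{i<j}(2d_id_j+1)=d^2+(k-1)+\binom k2.$$

Since $x$ is a risky decision vertex, some child is not a leaf, so $d\ge1$. Also $\binom k2\le(k-1)^2$, as $k\ge2$. Hence

$$N(x)\le d^2+2d(k-1)+(k-1)^2=(l(x)-1)^2.\qquad∎$$

The quadratic order is tight. The lower-bound examples of [7, 8] have no chance vertices, so all their steps are prudent.

## 6 A subquadratic bound for best responses

A best-responding player leaves a child that she has moved to only after her prospect there has dropped. On the other hand, when a vertex leaves a child and later returns to it, every other player's prospect at that vertex returns to its old value, so not all the changes in between can have been drops. We combine these two facts with the usual distinction between heavy and light children [12].

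**Theorem 20.** Consider a game with $l$ leaves in which all players have payoffs. Every sequence of lazy best responses has

1. at most $2l^{\gamma}$ steps, where $\gamma:=\log_2(2+\sqrt2)<1.772$;
2. at most $2l\log_2 l+l$ steps, if there are no chance vertices;
3. at most $2(l-1)$ steps, if there are two players.

*Proof.* Fix a finite sequence. For 1 and 2, split every step into *switches*, each changing one vertex, and execute them in order of increasing depth. As in the previous proof, a switch occurs only at a currently reached vertex. So the subtree of an unchosen child is frozen. By Definition 7 and Observation 6, each switch goes from a child of non-maximal prospect for the owner to one of maximal prospect.

For an internal vertex $x$, number its children $y_1,\dots,y_k$ so that $l(y_1)$ is largest, and call $y_2,\dots,y_k$ *light*. If $x$ is a decision vertex, the switches at $x$ cut time into *stays*, during each of which one child is chosen. A stay is *light* if that child is. Every switch at $x$ begins or ends a light stay.

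*Part 1.* Let $N(z)$ count the switches in $T_z$. Let $D_b(z)$ count those that strictly lower $P_b(\cdot,z)$, and put $D(z):=\max_b D_b(z)$. Fix a vertex $x$ owned by $a$, and write

$$N^*:=\sum_{i\ge2}N(y_i),\qquad D^*:=\sum_{i\ge2}D(y_i).$$

Consider a stay at $y_i$ that is neither the first nor the last stay. The prospect $P_a(\cdot,y_i)$ is maximal among the children at its start and non-maximal at its end, while the other children are frozen. So the stay contains a switch that lowers $P_a(\cdot,y_i)$. Hence at most $D^*$ light stays are neither first nor last. The first and the last stay each border on at most one switch at $x$. It follows that

$$N(x)\le N(y_1)+N^*+2D^*+2.\tag{1}$$

We claim that also

$$D(x)\le D(y_1)+N^*+D^*+2.\tag{2}$$

The prospect $P_a(\cdot,x)$ is the maximum over the children, so it drops only when the prospect of some child drops. Thus $D_a(x)\le D(y_1)+D^*$.

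Now let $b\ne a$, so that $P_b(\cdot,x)$ is the prospect of the chosen child. At most $D(y_1)$ switches in $T_{y_1}$ lower it. Group the other switches in $T_x$ into *excursions*. An excursion is a maximal run of consecutive light stays, together with the switches at $x$ that begin or end them.

Suppose that an excursion has $m$ stays and contains $e$ switches inside light subtrees. It contains at most $m+1$ switches at $x$. If it contains exactly $m+1$, it starts by leaving $y_1$ and finishes by returning there. As $T_{y_1}$ is frozen meanwhile, $P_b(\cdot,x)$ returns to its old value, and at least one switch of the excursion does not lower it. In all cases, at most $m+e$ switches of the excursion lower $P_b(\cdot,x)$. Over all excursions, the numbers $m$ sum to at most $D^*+2$ and the numbers $e$ sum to $N^*$. This proves (2).

Put $\lambda:=1+\sqrt2$ and $W(z):=N(z)+\sqrt2\,D(z)+2$. Adding $\sqrt2$ times (2) to (1) gives

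$$W(x)\le W(y_1)+\lambda\big(N^*+\sqrt2\,D^*+2\big)\le W(y_1)+\lambda\sum_{i\ge2}W(y_i).$$

The resulting bound on $W(x)$ also holds at a chance vertex, where $N(x)=\sum_iN(y_i)$ and $D(x)\le\sum_iD(y_i)$. At a leaf, $W=2$.

For $\alpha\ge\beta>0$, convexity gives

$$(\alpha+\beta)^\gamma-\alpha^\gamma\ge(2^\gamma-1)\beta^\gamma=\lambda\beta^\gamma.$$

Adding the light children one at a time, we obtain $l(y_1)^\gamma+\lambda\sum_{i\ge2}l(y_i)^\gamma\le l(x)^\gamma$. By induction $W(z)\le2l(z)^\gamma$ for all $z$. The number of steps is at most $N(r)\le 2l^\gamma$.

*Part 2.* Suppose that the owner $a$ of $x$ leaves $y_i$ when its prospect is $w$. If she returns, that prospect is still $w$ and is maximal, so all siblings have prospect at most $w$ throughout the new stay. She can therefore leave $y_i$ again only at a prospect smaller than $w$.

Without chance vertices, $P_a(\cdot,y_i)$ takes at most $l(y_i)$ values, so she leaves $y_i$ at most $l(y_i)$ times. Hence there are at most $2\sum_{i\ge2}l(y_i)+1$ switches at $x$. Summing over $x$ gives the bound, since each path from the root meets at most $\log_2 l$ light children.

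*Part 3.* Here we count whole steps. By Lemma 8, a step of $a$ that changes $T_z$ requires $u_a(\cdot,z)<P_a(\cdot,z)$ and establishes equality. So the steps that change $T_z$ alternate between the two players. Let $K(z)$ be the larger of the two players' numbers of such steps.

A player who does not own $x$ changes $T_x$ in at most $\sum_iK(y_i)$ steps. By alternation, $K(x)\le1+\sum_iK(y_i)$. So $K(r)$ is at most the number of internal vertices, which is at most $l-1$. ∎

Parts 2 and 3 do not extend to games with both chance moves and many players.

**Proposition 21.** For every $j\geq0$ there is a game with payoffs and $2\cdot3^j$ leaves that admits a sequence of at least $4^j$ lazy best responses.

*Proof.* Each player will own a single binary vertex, so every improvement is a lazy best response. Put $n:=4^j$. By induction we construct the game, an improvement sequence passing through *marked* profiles $t_0,\dots,t_n$ in this order, and a function $f$ on the leaves whose expectation under $t_i$ is $-i$. For $j=0$, take a single binary vertex and one improvement.

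For the inductive step take three copies $L,R,C$ of the game, with disjoint sets of players, who get $0$ outside their own copy. The new root is a fair coin. It leads either to $C$ or to a vertex where a new player $a$ chooses between $L$ and $R$. Her payoff is $f$ on $L$, $f-\frac12$ on $R$, and $0$ on $C$.

Round $i$, for $0\le i<n$, starts with all three copies at $t_i$ and with $L$ chosen. It has five stages.

1. Advance $L$ to $t_{i+1}$.
2. Player $a$ switches to $R$, since $-i-\frac12>-i-1$.
3. Advance $R$ to $t_{i+1}$.
4. Player $a$ switches to $L$, since $-i-1>-i-\frac32$.
5. Advance $C$ to $t_{i+1}$.

A copy is advanced only while it is reached, so all steps are improvements. Let $f'$ be $2f$ on $L$, $2f-4$ on $R$, and $6f$ on $C$. Its expectation is $-4i$ at the start of round $i$. After stages 1, 2, 3 and 5 it is $-4i-1$, $-4i-2$, $-4i-3$ and $-4i-4$ respectively. Marking these profiles and the initial one completes the induction. ∎

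The worst-case exponent for lazy best responses thus lies between $\log_34>1.26$ and $\log_2(2+\sqrt2)<1.772$. We leave its exact value open.

## 7 Some counterexamples

We first show that ordinary acyclicity is not enough in Corollary 15.

**Example 22.** A fair coin leads to a binary vertex of $a$ or to a binary vertex of $b$, and the four leaves carry distinct outcomes. Every conversion is lazy, and the four profiles induce distinct lotteries. Let the players rank these lotteries as in matching pennies. Both preferences are acyclic, and lazy improvement cycles.

The next three examples use a *counter*. This is a uniform chance vertex with $n\geq2$ children, all of them binary vertices of one player. The leaves of the $i$-th child are worth $0$ and $n2^{i-1}$. The expected worth takes each of the values $0,\dots,2^n-1$ at exactly one setting. While the counter is reached, its player can lazily convert any setting into any other.

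**Example 23 (No semi-potential has a polynomial bound).** Take a single counter whose worth is its player's payoff. Counting upwards gives $2^n-1$ lazy improvements on $2n$ leaves. Distinct profiles induce distinct lotteries, so every semi-potential contains all these steps. In particular, prudent improvement is not in general a semi-potential.

These steps satisfy (P1) vacuously. If each leaf is replaced by a coin over two copies of itself, they satisfy (P2) vacuously instead. So neither condition can be dropped from Theorem 19.

**Example 24 (The polynomial bounds do not hold player by player).** Player $a$ chooses between two counters of $b$. Her payoff is the worth on the left and the worth minus $\frac12$ on the right, and $u_b=-u_a$. Start with both counters at their maximum and the left one chosen. Player $b$ repeatedly decrements the chosen counter, which is a lazy improvement. Each time, switching sides is a lazy best response for $a$. So $a$ makes $2(2^n-1)$ lazy best responses on $4n$ leaves.

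**Example 25 (Tied choices must be kept).** Join two copies of Example 24 by a fair coin, exchanging the roles of the players in the second. In each copy, change the payoff of the player who operates the counters to $0$. Start after the first decrement in the first copy.

The players now alternate, beginning with $a$. The mover switches sides in the copy where she is the chooser, and in the same step decrements the chosen counter in the other copy. This gives exponentially many lazy improvements, each maximizing the mover's payoff. They fail to be lazy best responses only because they also change tied choices.

Finally, one might hope to replace prudence by the absence of superfluous changes. Following Milchtaich [9], call an improvement *parsimonious* if carrying out any proper subset of its changes gives the mover strictly less than carrying out all of them. Such an improvement is lazy, since a change at an unreached vertex could be omitted at no cost.

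**Proposition 26.** For every $j\ge1$ there is a two-player zero-sum game with $l=4^j$ leaves that admits a sequence of at least $2^{j(j-1)}=l^{\Omega(\log l)}$ parsimonious improvements.

*Proof.* Write $u:=u_a=-u_b$. An *$n$-oscillation* is a sequence of $2n$ parsimonious improvements, made alternately by $a$ and $b$ and starting with $a$, such that $u=0$ initially and after every step of $b$. A fair coin between a vertex of $a$ with leaves $0,1$ and a vertex of $b$ with leaves $0,-1$ has a $1$-oscillation.

Let $G$ have $m$ leaves and an $n$-oscillation. Scale the payoffs so that $u>m$ after each step of $a$. Let $G^+$ have a root owned by $a$, whose children are $G$ and leaves with payoffs $1,\dots,m$.

Starting with $G$ chosen, repeat the following $n$ times. Player $a$ visits the leaves $1,\dots,m$ in order. She then returns to $G$, making her next step of the oscillation at the same time. Then $b$ makes her next step in $G$.

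The return to $G$ is parsimonious. Omitting the change at the root leaves the payoff at $m$, and omitting only changes inside $G$ lowers the payoff by the hypothesis on $G$. The other steps change only the root or are steps of the given oscillation. So $G^+$ admits $(m+2)n$ parsimonious improvements, starting from $u=0$.

Let $G^-$ be a copy of $G^+$ with the players exchanged and $u$ negated, and join $G^+$ and $G^-$ by a fair coin. Pair each step in $G^+$ with its mirror image in $G^-$. One step of each pair belongs to $a$ and the other to $b$, and we execute that of $a$ first. After each pair the two halves cancel, so $u=0$. This is an $(m+2)n$-oscillation in a game with $4m$ leaves.

Iterating from the game with four leaves, we obtain a game with $4^j$ leaves and an $n$-oscillation with $n\ge\prod_{i=1}^{j-1}4^i=2^{j(j-1)}$. ∎
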